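# A Polynomial Grid Theorem for Graph Realizations Minimizing the Maximum Laplacian Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the largest Laplacian eigenvalue of a graph over its edge weights is dual to a graph realization problem. Göring, Helmberg and Reiss proved that, for all positive node weights and edge lengths, this problem has an optimal solution of dimension at most the tree-width plus one. We determine the worst-case dimension of every graph up to a polynomial. Let $k$ be the largest order of a square grid, with triangles along one side, that the graph contains as an odd minor. The worst-case dimension lies between $\lfloor\sqrt k/2\rfloor$ and $(k+1)^C$, where $C$ is an absolute constant that we do not compute. The number $k$ is at most the tree-width and equals one for bipartite graphs. We also show that any dimension forced by weights and lengths is forced without them, after subdividing edges and attaching trees. This identifies the odd-minor-closed classes on which the unweighted problem has optimal realizations of bounded dimension.

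**Keywords:** spectral graph theory, semidefinite programming, eigenvalue optimization, embedding, odd minor, tree-width

**MSC:** 05C50; 90C22, 05C83, 05C22, 05C10

## 1 Introduction

Let $G=(N,E)$ be a simple graph with $n$ nodes and at least one edge. With $E_{ij}:=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$, its Laplacian for edge weights $c$ is $L_c:=\sum_{ij\in E}c_{ij}E_{ij}$. Göring, Helmberg and Reiss [12] investigated

$$\min\Big\{\lambda_{\max}(L_c): c\ge0,\ \sum_{ij\in E}c_{ij}=|E|\Big\}\tag{1}$$

by means of a realization problem with node weights $s>0$ and edge lengths $l>0$,

$$\begin{array}{rl}\text{minimize}&\sum_{i\in N}s_i\|v_i\|^2\\ \text{subject to}&\|v_i-v_j\|\ge l_{ij}\quad(ij\in E),\qquad v_i\in\mathbb R^n\quad(i\in N).\end{array}\tag{2}$$

For $s=\mathbf 1$ and $l=\mathbf 1$ this is a scaled dual of (1). The coordinate vectors of its optimal solutions then lie in the top eigenspace of every optimal $L_c$. Write $d_G(s,l)$ for the least dimension spanned by an optimal solution of (2), and put $d(G):=\max_{s,l}d_G(s,l)$. Theorems 12 and 13 of [12] state that $d(G)\le\operatorname{tw}(G)+1$, and that $d(G)=1$ for bipartite graphs.

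Further bounds follow from later work on matrix completion. The Gram dimension of Laurent and Varvitsiotis [19] lies between $d(G)$ and $\operatorname{tw}(G)+1$, but it ignores parity and is unbounded on grids. Tanigawa's results on signed completion [24] give $d(G)\le3$ for graphs without an odd $K_4$ minor. Arav, Hall, Li and van der Holst introduced a signed Colin de Verdière parameter [2] and characterized when it is at most two [3]. On the structural side, Choi, Gorsky, Kim, McFarland and Wiederrecht [8] showed that two families, the parity handles and the parity vortices, govern odd-cycle-packing tree-width.

We prove that a square version of the parity vortex alone determines $d(G)$ up to a polynomial, for every graph (Theorems 6 and 7). The upper bound replaces tree-width by a parameter that is never larger and can be arbitrarily smaller. Its exponent is large, so it does not sharpen $\operatorname{tw}(G)+1$ when the two parameters are close. We also show that the generality of $s$ and $l$ can be removed by subdividing edges and attaching trees (Theorem 8).

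The upper bound uses the graph minor structure theorem with the polynomial bounds of Gorsky, Seweryn and Wiederrecht [13]. It also borrows three known ideas: test functions built from padded partitions, as in Biswal, Lee and Rao [5]; a change of inner product in the manner of Forster [10]; and Cheng's nodal argument [7] in van der Holst's combinatorial form [14].

Section 2 reduces the problem to dual matrices with full support, and Section 3 studies their kernels. Section 4 states the results. The two longer proofs are in Sections 5 and 6, and Section 7 discusses $d$ as a graph parameter.

We write $\operatorname{poly}(\cdot)$ for a quantity bounded by a polynomial with absolute coefficients. Disjoint subgraphs have no common node. The node sets of a tree-decomposition are called its parts.

## 2 The primal and dual problem

With $S:=\operatorname{Diag}(s)$, problem (2) minimizes $\langle S,X\rangle$ over the Gram matrices $X\succeq0$ with $\langle E_{ij},X\rangle\ge l_{ij}^2$ for $ij\in E$. Its dual maximizes $\sum l_{ij}^2w_{ij}$ subject to $w\ge0$ and $S-L_w\succeq0$. The off-diagonal entries of $S-L_w$ are the numbers $w_{ij}$, and we use signed graphs to keep track of their sign.

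In a *signed graph* every edge $e$ is *even* ($\sigma_e=1$) or *odd* ($\sigma_e=-1$). Parallel edges are allowed. The parity of a path or cycle is that of its number of odd edges. *Switching* at a node reverses the signs of its edges. A signed graph without odd cycles is *balanced*; it can be switched so that all edges are even. Minors are formed by deleting nodes and edges, switching, and contracting even edges. An ordinary graph is read as a signed graph with all edges odd, and its signed minors are called *odd minors*.

**Definition 1** *A* stress matrix *of a signed graph is a matrix $M\succeq0$ with $M_{ij}=-\sum_{e=ij}\sigma_ew_e$ for $i\ne j$, where all $w_e$ are positive. The* rank *$\rho(A)$ of a node set $A$ is the dimension of $\{x|_A:x\in\ker M\}$.*

The rank is monotone and subadditive, and $\rho(A)\le|A|$. An optimal dual solution may vanish on some edges. An approximation in the spirit of [4] avoids this difficulty.

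**Observation 2** *Suppose that for every induced subgraph of $G$ and each of its stress matrices there is a tree-decomposition whose parts have rank at most $R$. Then $d(G)\le R$.*

**Proof.** Let $X^*$ be optimal. Nodes with $X^*_{ii}=0$ stay at the origin, so we delete them. For $\xi>0$ let $X^\xi$ minimize
$$\sum_{ij\in E}\exp\big(\xi(X_{ij}-X^*_{ij})\big)$$
over all $X\succeq0$ with the same diagonal as $X^*$. Comparison with $X^*$ gives $X^\xi_{ij}\le X^*_{ij}+\xi^{-1}\log|E|$ on all edges.

The matrix $X^\xi$ also minimizes the linearized objective, whose coefficients on the edges are positive. This program is strictly feasible, so duality yields a stress matrix $M$ with $MX^\xi=0$. In a Gram representation of $X^\xi$, a node set $A$ therefore spans at most $\rho(A)$ dimensions. The folding procedure of [12, Section 6] moves all vectors into $\mathbb R^R$ and preserves the inner products within each part.

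Let $\xi\to\infty$ along a sequence for which these realizations converge. The limit has the norms prescribed by $X^*$ and no larger inner products on edges. Hence it is optimal. ■

## 3 Basic properties of stress matrices

A vector $x$ *satisfies* the edge $e=ij$ if $\sigma_ex_ix_j>0$ and *frustrates* it if $\sigma_ex_ix_j<0$.

**Observation 3** *Let $M$ be a stress matrix of a signed graph $H$.*

(a) *If $x\in\ker M$ and $K$ is a component of the subgraph induced by the support of $x$, then the satisfied edges connect $K$. Setting $x$ to zero outside $K$ gives a kernel vector.*

(b) *If $K$ is a balanced component of $H-F$, then $\rho(F\cup K)\le\rho(F)+1$.*

(c) *Let $K$ be a connected node set with at least one neighbor, such that $K$ and its neighbors induce a balanced subgraph. Delete $K$ and join any two of its neighbors by an edge with the parity of the paths through $K$. The new graph has a stress matrix whose kernel consists of the restrictions of the vectors in $\ker M$.*

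**Proof.** (a) Let $K'$ be a component of the graph of satisfied edges on the support. Let $y$ equal $x$ on $K'$ and zero elsewhere. Then
$$0\le y^\top My=-y^\top M(x-y)=\sum_{e=ij,\ i\in K',\ j\notin K'}w_e\sigma_ex_ix_j\le0 .$$
So $My=0$, and no edge joins $K'$ to the rest of the support.

(b) Kernel vectors that vanish on $F$ restrict to kernel vectors of the principal submatrix $M_K$. After switching, $M_K$ is irreducible with nonpositive off-diagonal entries. By the Perron–Frobenius theorem its kernel is zero or is spanned by a positive vector.

(c) Switch so that all edges meeting $K$ are even. A positive kernel vector of $M_K$, extended by zero, would lie in $\ker M$ and violate the equation at a neighbor of $K$. Thus $M_K$ is invertible, and its inverse has positive entries. The Schur complement of $M_K$ is the required matrix. ■

The next lemma finds many disjoint odd cycles on which suitable kernel vectors frustrate few edges. The *torso* on a node set $N_0$ joins two nodes of $N_0$ if some path between them has no inner node in $N_0$.

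**Lemma 4** *There are integers $L=\operatorname{poly}(t)$ and $r=\operatorname{poly}(t,m)$ with the following property. Let $U$ be a graph with a stress matrix $M$. Suppose that $U-N_0$ is bipartite, that the torso on $N_0$ has no $K_t$ minor, and that every node set meeting all odd cycles has rank at least $r$. Then $U$ has $m$ disjoint odd cycles such that:*

(∗) *For each node set $A$ one can discard at most $2|A|$ of the cycles so that, for any two remaining ones, some $x\in\ker M$ vanishes on $A$, has no zero on the two cycles, and frustrates at most $2L$ of their edges.*

**Proof.** Take $r$ generic kernel vectors as the rows of a matrix $V$ with columns $v_i$. The columns indexed by any set of rank at least $r$ span $\mathbb R^r$. Let $\mathcal Q$ be the set of positive semidefinite $r\times r$ matrices of trace one. For $Q\in\mathcal Q$ the nodes with $Qv_i=0$ have rank less than $r$, so the other nodes induce a nonbipartite graph $U_Q$. On $U_Q$ put
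$$u_i:=Q^{1/2}v_i/\|Q^{1/2}v_i\|,\qquad \ell_{ij}:=\|u_i+u_j\|\le2,$$
and measure lengths and distances by $\ell$.

*Every $U_Q$ has a short odd cycle.* Restrict $M$ to $U_Q$ and scale its $i$th row and column by $\|Q^{1/2}v_i\|$. The resulting stress matrix, with weights $w$, annihilates the coordinate vectors of $(u_i)$. This determines its diagonal, and its quadratic form is
$$\sum_{ij}w_{ij}(y_i+y_j)^2-\sum_i\mu_iy_i^2,\qquad \mu_i:=\tfrac12\sum_jw_{ij}\ell_{ij}^2 .$$
The lengths cannot all vanish on an odd cycle, so we may normalize $\sum\mu_i=\sum w_{ij}\ell_{ij}^2=1$. Let $f$ be 1-Lipschitz with bipartite support. Taking $y=\pm f$ on the two color classes gives
$$\sum_i\mu_if_i^2\le1.\tag{3}$$
With $f=\min\{2,\operatorname{dist}(\cdot,N_0)\}$ we see that the nodes at distance less than 2 from $N_0$ have $\mu$-mass at least $3/4$.

The distances on $N_0\cap U_Q$ form the path metric of a weighted subgraph of the torso. By [18, 1] this metric has a random partition into classes of diameter at most $\beta=\operatorname{poly}(t)$ in which each point is *padded* with probability at least $1/2$. Here padded means that the ball of radius 10 about the point lies in its class. Hence, for some partition, the nodes at distance less than 2 from the set $W$ of padded points have mass at least $3/8$.

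Now $f=\max\{0,4-\operatorname{dist}(\cdot,W)\}$ violates (3), so its support contains an odd cycle. Consecutive nodes of this cycle have nearest points in $W$ at distance less than 10. These points therefore all lie in one class, and the cycle lies in a ball of radius $\beta+4$. One of its edges closes an odd cycle with a shortest-path tree from the center. That cycle has length less than $L:=\lceil2\beta\rceil+11$.

*The choice of $Q$.* On such a cycle $C$ take a $\frac1{10}$-net, and from it a basis of its span. We obtain a set $I$ of at most $K:=10L+1$ nodes of $C$ whose vectors are independent, and whose span is at distance less than $\frac1{10}$ from every $u_i$ with $i\in C$.

For fixed $(C,I)$ all these conditions are open in $Q$, so they define a finite open cover of $\mathcal Q$. Take a subordinate partition of unity $\varphi_{C,I}$. Writing $V_I$ for the submatrix with columns in $I$, put
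$$D(Q):=\sum\varphi_{C,I}(Q)\,V_I(V_I^\top QV_I)^{-1}V_I^\top .$$
By Brouwer's theorem, the map that sends $Q$ to $(\mathrm{Id}+D(Q))^{-1}$, scaled to trace one, has a fixed point $Q$. Fix this $Q$. Let $P_{C,I}$ be the orthogonal projector onto the span of $(u_i)_{i\in I}$, and put $\bar P:=\sum\varphi_{C,I}(Q)P_{C,I}$. The fixed point equation says that $Q+\bar P$ is a multiple of the identity. Taking traces gives $\bar P\preceq\frac{K+1}r\mathrm{Id}$.

Draw $m$ pairs independently with probabilities $\varphi_{C,I}(Q)$, obtaining cycles $C_j$ and projectors $P_j$. For $j\ne j'$ the expectation of $\operatorname{tr}P_jP_{j'}$ is $\operatorname{tr}\bar P^2\le K(K+1)/r$. With $r:=100m^4K(K+1)$, some outcome has $\|P_jP_{j'}\|\le\frac1{10m}$ for all $j\ne j'$. The block Gram matrix of orthonormal bases of the ranges then has norm at most $1.1$, so
$$\sum_jP_j\preceq1.1\,\mathrm{Id}.\tag{4}$$
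Since $\|P_ju_i\|^2>0.99$ for $i\in C_j$, the cycles are disjoint.

*Property* (∗). Let $P$ project onto the span of $(Q^{1/2}v_i)_{i\in A}$. Discard $C_j$ if $\|u_i-Pu_i\|<\frac12$ at one of its nodes. In that case $\operatorname{tr}PP_j>(\frac{\sqrt3}2-\frac1{10})^2>0.55$, so by (4) at most $2|A|$ cycles are discarded.

On the other cycles, projecting the $u_i$ to $\ker P$ and normalizing at most doubles the lengths. Let $g$ be a standard Gaussian vector in $\ker P$ and put $x_i:=g^\top Q^{1/2}v_i$. Then $x\in\ker M$ vanishes on $A$, and almost surely it has no zero on these cycles. A random hyperplane separates two unit vectors with probability at most half their distance. So an edge $ij$ of these cycles is frustrated with probability at most $\ell_{ij}$, and (∗) follows by taking expectations. ■

## 4 Main results

**Definition 5** *The* toothed grid *$\Gamma_k$ arises from the $k\times k$ grid by adding, for each edge of the top row, a new node adjacent to both of its ends. Let $\operatorname{tg}(G)$ be the largest $k$ such that $\Gamma_k$ is an odd minor of $G$.*

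Up to switching, $\Gamma_k$ is a grid of even edges with an odd two-edge path between consecutive top nodes. We have $\operatorname{tg}(G)\le\operatorname{tw}(G)$, and $\operatorname{tg}(G)=1$ for bipartite $G$.

**Theorem 6** *There is an absolute constant $C$ such that, for every graph $G$ and all $s>0$ and $l>0$, problem (2) has an optimal solution of dimension at most $(\operatorname{tg}(G)+1)^C$.*

The proof is in Section 5. Up to the polynomial, the bound is best possible for each individual graph.

**Theorem 7** *Every graph $G$ satisfies $d(G)\ge\lfloor\frac12\sqrt{\operatorname{tg}(G)}\rfloor$.*

This is proved in Section 6. The next result transfers lower bounds to the data that belong to (1).

**Theorem 8** *From every graph $G$ one can obtain a graph $G'$ with $d_{G'}(\mathbf1,\mathbf1)\ge d(G)$ by replacing each edge with a path of length three and attaching a tree at each node. In particular, every optimal solution of (1) for $G'$ has a maximum eigenvalue of multiplicity at least $d(G)$.*

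**Proof.** Take data attaining $d(G)$ and an optimal solution $(v_i)$. Let $\alpha_{ij}$ be the angle between $v_i$ and $-v_j$, or $\pi$ if one of them is zero. There is an $\varepsilon>0$ such that all unit vectors with
$$\angle(u_i,-u_j)\le\alpha_{ij}+\varepsilon\qquad(ij\in E)\tag{5}$$
span at least $d(G)$ dimensions. Otherwise a limit for $\varepsilon\to0$, scaled by the norms $\|v_i\|$, would be an optimal solution of smaller dimension.

For $\frac12\le y\le\frac{\sqrt3}2$ define angles $\phi_1,\phi_2\in[0,\pi]$ by
$$\tfrac14+y^2+y\cos\phi_1=1,\qquad 2y^2(1+\cos\phi_2)=1 .$$
The function $\phi:=2\phi_1+\phi_2$ is continuous, with $\phi(\frac12)=0$ and $\phi(\frac{\sqrt3}2)>\pi$. Choose rational $y_{ij}$ with $\alpha_{ij}\le\phi(y_{ij})\le\alpha_{ij}+\varepsilon$. Subdivide $ij$ twice. Prescribe the norm $y_{ij}$ for the two new nodes and the norm $\frac12$ for all old nodes.

With these norms, the three unit distance constraints on the path say that the angle between each vector and the negative of the next is at most $\phi_1$, $\phi_2$ and $\phi_1$, respectively. They can be met by keeping the directions of the $v_i$ and interpolating along great circles. Conversely, they imply (5).

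It remains to enforce the norms. Write a prescribed norm as $b/(a+b)$ with coprime positive integers $a,b$. Divide $[0,ab]$ into $a$ intervals of length $b$, and also into $b$ intervals of length $a$. Joining the intervals that overlap gives a tree. In a feasible realization of this tree, the norms $p_i$ and $q_j$ of the two kinds of nodes satisfy $p_i+q_j\ge1$ on edges. Weighting these inequalities by the overlaps gives $b\sum p_i+a\sum q_j\ge ab$. By the Cauchy–Schwarz inequality,
$$\sum p_i^2+\sum q_j^2\ge\frac{ab}{a+b},$$
with equality only if all $p_i=\frac b{a+b}$ and all $q_j=\frac a{a+b}$. Equality can be attained on any line through the origin.

Identify each node of the subdivision with a node of the first kind in its own tree. All trees can attain their minimum at once, so every optimal solution has the prescribed norms. The claim on multiplicities follows from complementarity. ■

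**Corollary 9** *For a class of graphs closed under odd minors, the following are equivalent: $d_G(\mathbf1,\mathbf1)$ is bounded; $d(G)$ is bounded; some $\Gamma_k$ is not in the class.*

**Proof.** By Theorems 6–8 it suffices to show that the graph $G'$ constructed from $\Gamma_k$ is an odd minor of a larger toothed grid. From each subdivided two-edge path over the top row remove one inner edge. What remains is bipartite and planar, and it has a drawing with the ends of the removed edges in consecutive pairs on the outer face. It is therefore a minor of a large even grid, with these ends at consecutive top nodes. The odd two-edge paths restore the removed edges. ■

## 5 Proof of Theorem 6

Throughout, $k\ge2$ and $G$ has no odd $\Gamma_k$ minor.

### 5.1 Results on graph minors

A *separation* of order $|A\cap B|$ is a pair $(A,B)$ with $A\cup B=N$ and no edge between $A\setminus B$ and $B\setminus A$. A *tangle* $\mathcal T$ of order $\theta$ contains one of $(A,B)$ and $(B,A)$ for each separation of order less than $\theta$, such that no three first members induce subgraphs covering the graph.

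Let $\partial A$ be the set of nodes of $A$ with a neighbor outside $A$. Call $A$ *small* if $(A,(N\setminus A)\cup\partial A)\in\mathcal T$. Let $\tau(Y)$ be the least $|\partial A|$ over small sets $A\supseteq Y$, or $\theta$ if there is none. Then $\tau$ is the rank function of a matroid of rank $\theta$ [22], and *independent* and *flat* refer to this matroid. A flat $F$ with $\tau(F)<\theta$ is small and has $|\partial F|=\tau(F)$. By Menger's theorem, two sets with $\tau\ge\kappa$ are joined by $\kappa$ disjoint paths.

If $|Z|+2<\theta$, the tangle selects a block $U$ of $G-Z$, its *main block* [22]. It has the following two properties.

* A small set $A$ with $|\partial A\setminus Z|\le1$ satisfies $A\cap U\subseteq\partial A\setminus Z$.
* Each component of $G-Z-U$ has at most one neighbor in $U$, and together with its neighbors it forms a small set.

The tangle *controls* a $K_t$ minor if no branch set lies in $A$ for any $(A,B)\in\mathcal T$ of order less than $t$.

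A *mesh* consists of disjoint paths called rows and disjoint paths called columns. Each row meets each column in a path, all rows pass the columns in the same order, and vice versa. The first nodes of the columns are the *roots*. We quote four results.

**(R1)** If $Y$ is independent in a tangle of order at least $\operatorname{poly}(|Y|,g)$, there is a mesh with $g$ rows and root set $Y$.

This follows from the rooted grid theorem [20, 1.2], as a mesh can be taken with maximum degree three and with roots of degree one. The proof in [20] needs only a grid of polynomial size that agrees with the tangle. A tangle of polynomial order provides one [6, 17].

**(R2)** [11, Theorem 13] There is $t_0=\operatorname{poly}(j)$ such that, if a graph has a $K_{t_0}$ minor but no odd $K_j$ minor, then deleting some set $Z$ of fewer than $8j$ nodes leaves a bipartite block that meets all branch sets disjoint from $Z$. We may take $t_0>8j$.

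**(R3)** There is $a=\operatorname{poly}(t_0)$ such that the following holds for every tangle of order at least $\operatorname{poly}(t_0)$ that controls no $K_{t_0}$ minor. For some set $Z_0$ of at most $a$ nodes, $G-Z_0$ is a union of edge-disjoint subgraphs. Each is assigned a closed disc in a surface $\Sigma$ of Euler genus at most $a$, and some of its nodes, its *ports*, are placed on the boundary of that disc. Two subgraphs, and likewise their discs, meet only in common ports. Each subgraph is of one of two kinds.

* A *cell* has at most three ports.
* A *vortex* has a path-decomposition $X_1,X_2,\dots$ with $|X_i\cap X_{i+1}|\le a$, in which $X_i$ contains the $i$th port along the disc. There are at most $a$ vortices, and their discs are disjoint.

All cells and all sets $X_i$ have $\tau\le3a+3$.

Without the polynomial bounds this is [23, (3.1)], with the path-decompositions of [21, (8.1)]. The last sentence expresses centrality with respect to the tangle. The bounds are those of the local structure theorem in [13]. That theorem is stated for a large mesh, and one passes to tangles as in [17, Section 15].

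**(R4)** [16] Suppose a graph is drawn in a surface of Euler genus at most $g$, apart from at most $g$ disjoint vortices whose sets $X_i$ have size at most $\omega$, where $g,\omega\ge1$. Then its complete minors have order $O(\omega\sqrt g)$.

### 5.2 Odd cycles that force a toothed grid

**Lemma 10** *There is $q=\operatorname{poly}(k,\lambda)$ such that the following holds for a signed graph with a tangle of order at least $\operatorname{poly}(k,\lambda)$. If there are $q$ disjoint odd cycles with $\tau\le\lambda$, and two nodes on each such that all $2q$ nodes form an independent set, then $\Gamma_k$ is a signed minor.*

**Proof.** Let $q:=(4\lambda+1)(3k^2)^3$, and take a mesh with these $2q$ roots and $\lambda q+k^2$ rows. A small set $A$ with $|\partial A|\le\lambda$ contains at most $\lambda$ roots, so it meets at most $2\lambda$ columns. It therefore contains no row and meets at most $\lambda$ rows. Keep $k^2$ rows that miss all cycles, and call the first of them the top row. Keep also $(3k^2)^3$ cycles, none of which meets a column rooted on another.

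The two columns of a cycle define an interval. As in [15], the Erdős–Szekeres theorem gives $3k^2$ intervals that are pairwise disjoint, pairwise nested, or pairwise crossing. Number their cycles by the left columns. Follow both columns of a cycle from the top row towards the roots until they hit the cycle. This gives a *tooth*: two paths of different parity, both with inner nodes, between two feet on the top row.

In the disjoint case use the teeth of cycles $2,5,8,\dots$. In the other cases all left columns precede all right columns. Cut the rows after the last left column, and join the right feet of cycles $3j-1$ and $3j$ along the severed part of the top row. This gives disjoint teeth between the left feet. In all cases, the rows and the left columns of cycles $1,4,7,\dots$ contract to a signed $k^2\times k^2$ grid with a tooth between any two consecutive top nodes.

If some $k\times k$ subgrid is balanced, make it even and contract the column segments above it. Otherwise keep rows $1,k+2,\dots,k^2$, make them even, and divide the columns into $k$ consecutive groups of size $k$. Strictly between two consecutive kept rows, each group contains an odd square. A column, with or without a detour around that square, joins the two rows by an even path. Now contract each kept row within each group.

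Either way we obtain an even $k\times k$ grid with teeth. Choosing the odd path in each tooth gives $\Gamma_k$. ■

**Lemma 11** *Let $Z_0\subseteq N$, and let $\mathcal T$ have order at least $|Z_0|+\operatorname{poly}(k,\lambda)$. There is $Z\supseteq Z_0$ with $|Z\setminus Z_0|=\operatorname{poly}(k,\lambda)$ such that every odd cycle in the main block of $G-Z$ has $\tau>\lambda$.*

**Proof.** Take a maximal family of cycles and nodes as in Lemma 10. It has $j<q$ cycles. Let $F_0$ be the flat spanned by the $2j$ nodes, and consider the flats $F\supset F_0$ with $\tau(F)=2j+1$. Call $F$ exceptional if $\partial F_0\not\subseteq\partial F$. A node of $\partial F_0\setminus\partial F$ has all its neighbors in $F$, including one outside $F_0$. Distinct flats $F$ meet only in $F_0$, so at most $2j$ of them are exceptional.

For each chosen cycle take a small set that contains it and has at most $\lambda$ boundary nodes. Let $Z$ consist of $Z_0$, these boundaries, $\partial F_0$, and the boundaries of the exceptional flats. The main block misses $F_0$ and the chosen cycles. By maximality, an odd cycle in it with $\tau\le\lambda$ lies in one of the flats $F$. But $|\partial F\setminus Z|\le1$, so $F$ contains at most one node of the main block. ■

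For a fixed $h$, we say that a cycle *blocks* a set of disjoint paths if it meets at least $h$ of them.

**Lemma 12** *There is $\lambda=\operatorname{poly}(k,h)$, $\lambda\ge h$, such that the following holds if $\mathcal T$ has order at least $\operatorname{poly}(k,h)$. Let $\mathcal C$ be a family of disjoint odd cycles of $G$ with $\tau\ge\lambda$. If every set of at most $\lambda$ disjoint paths is blocked by at most $R$ members, then $|\mathcal C|\le\operatorname{poly}(k)(R+1)$.*

**Proof.** Let $q$ and $\theta_0>2q$ be the number of cycles and the tangle order that Lemma 10 requires for cycles with $\tau\le2$. Put $\kappa:=2(\theta_0+2\theta_0h)$ and $\lambda:=2\kappa$. Take a mesh with $\kappa$ rows and $\lambda$ independent roots. For each $C\in\mathcal C$ take a set $\mathcal P_C$ of $\lambda$ disjoint paths from $C$ to the roots, meeting $C$ only in their first nodes.

Suppose $|\mathcal C|\ge2R+2\theta_0(2R+1)$. Discard the cycles that block the rows or the columns. Among the others we can select $2\theta_0$ cycles, none of which blocks the set $\mathcal P_C$ of another. Split each selected cycle into two paths, each containing $\kappa$ first nodes of $\mathcal P_C$, and contract both after switching. The cycle becomes an odd cycle of length two.

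Fix two of the $4\theta_0$ contracted nodes and delete fewer than $\theta_0$ other nodes. Each of the two still has a path in its set $\mathcal P_C$ that avoids the deleted nodes and the other selected cycles, and whose column avoids the deleted nodes and all selected cycles. Some row avoids these as well. So the two nodes remain connected.

Every separation of order less than $\theta_0$ thus has all contracted nodes on one side. This defines a tangle of order $\theta_0$ in the contracted graph, in which any $2q$ contracted nodes are independent. Lemma 10 gives an odd $\Gamma_k$ minor, a contradiction. ■

### 5.3 The local statement

**Lemma 13** *There are $\theta,z,r=\operatorname{poly}(k)$ with $z+2<\theta$ such that every tangle of order $\theta$ in $G$ admits a set $Z$ of at most $z$ nodes with the following property. For every stress matrix of the main block $U$ of $G-Z$, some node set of rank less than $r$ meets all odd cycles of $U$.*

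**Proof.** Apply (R2) with $j$ the number of nodes of $\Gamma_k$. Suppose the tangle controls a $K_{t_0}$ minor. Then the bipartite block of (R2) is the main block, since otherwise a separation of order at most $|Z|+1$ would have a branch set on its small side. In this case the empty set suffices.

So assume (R3). We use a number $h=\operatorname{poly}(a)$ with $h\ge3a+3$ that is large enough for Steps 2 and 5; the requirements there depend only on $a$. Take $\lambda$ from Lemma 12 and $Z\supseteq Z_0$ from Lemma 11. These choices determine $z$ and $\theta$. Each cell and each $X_i$ meets $U$ in a bipartite graph. We may assume that $U$ is not bipartite. Fix a stress matrix of $U$.

**Step 1: removing the interiors of cells.** Apply Observation 3(c) to the components formed by the nodes of $U$ that lie in a cell and are not ports. Merge parallel edges from the same cell. This gives a signed graph $H$ with a stress matrix. It consists of the portions of $U$ in vortices and of a graph $H_0$ drawn in $\Sigma$, with at most three edges in the disc of each cell.

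Paths and odd cycles of $U$ have *traces* in $H$, and the trace of an odd cycle is an odd cycle. Conversely, disjoint odd cycles of $H$ lift to disjoint odd cycles of $U$. Indeed, cells are balanced, and two disjoint cycles cannot both use two of three ports.

Let $N_0$ consist of the nodes of $U$ that are ports or lie in two sets $X_i$. Then $U-N_0$ is bipartite and $|X_i\cap N_0|\le2a+1$. By (R4) there is $t=\operatorname{poly}(a)$ such that the torso on $N_0$ has no $K_t$ minor. The same holds if further nodes and edges are drawn outside the vortex discs. Take $L$ from Lemma 4 and put $p:=8L^2+1$.

**Step 2: sparse families.** Call a family of disjoint odd cycles of $H$ *sparse* if, for every $\kappa$, any $\kappa$ disjoint paths of $H$ are blocked by at most $\kappa$ members. We claim that sparse families have at most $m_0=\operatorname{poly}(k)$ members.

Lift the family to $U$. A set of at most $\lambda$ disjoint paths of $G$ meets $U$ in at most $\lambda+z$ subpaths. If a lifted cycle meets such a subpath, then the cycle in $H$ meets its trace, unless the meeting is in the interior of a cell where the subpath ends. The interior of a cell meets at most one cycle. So Lemma 12 applies with $R=3(\lambda+z)$, which proves the claim.

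A *vortex face* is a face of $H_0$ that contains the interior of a vortex disc. Let $Y$ be the subgraph of $H$ induced by the nodes in vortices and on the boundaries of vortex faces. We show that two kinds of families of disjoint odd cycles are sparse:

(i) cycles on the boundaries of distinct faces that are not vortex faces;

(ii) cycles in $Y$.

It suffices to show that any $\kappa'$ such cycles and $\kappa$ disjoint paths form at most $\frac h2(\kappa+\kappa')$ meeting pairs.

For (i), put a new node in each of the faces and join it to the nodes of its cycle. The bipartite graph of meeting pairs is a minor of the enlarged torso. It has no $K_t$ minor and hence has $O(t^2)(\kappa+\kappa')$ edges [25].

For (ii), add to $Y$ an edge for each subpath between consecutive nodes of $Y$ on the given paths. Consider the portion of this graph that is drawn in $\Sigma$. For each vortex add all its ports, the boundary of its disc as a cycle through them, and a center adjacent to them. In each component of a vortex face minus the discs, add a node adjacent to all nodes on its boundary.

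Every node is now within distance three of one of at most $a$ centers. A graph of Euler genus $g$ and radius $\varrho$ has tree-width $O((g+1)\varrho)$ [9], so this graph has tree-width $\operatorname{poly}(a)$. In each part of a corresponding decomposition, replace the $i$th port of a vortex by $X_i\cap N_0$ and drop the auxiliary nodes. Then attach each set $X_i\cap U$ as an extra leaf part. Since consecutive ports were adjacent, this is a tree-decomposition of $Y$ with the added edges. Its parts other than the extra ones have size at most $\omega=\operatorname{poly}(a)$.

An odd cycle that meets $X_i$ also meets $X_i\cap N_0$. So every part meets at most $\omega$ of the cycles. Root the tree at a part that is not extra. The top part of the subtree of a cycle then meets at most $\omega$ paths. For each meeting pair, the top of one subtree lies in the other subtree. This gives at most $\omega(\kappa+\kappa')$ pairs and proves (ii).

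In particular, among the subtrees of the odd cycles of $Y$ at most $m_0$ are pairwise disjoint. Hence $m_0$ parts, none of them extra, meet all these cycles. Their union $Z'$ has at most $m_0\omega$ nodes. Switch so that all edges of $Y-Z'$ are even.

**Step 3: parity as a homomorphism.** Suppose the assertion fails. For any prescribed $m=\operatorname{poly}(k)$, a suitable $r=\operatorname{poly}(k)$ then gives $m$ cycles as in Lemma 4. Their traces in $H$ inherit (∗), because a frustrated edge of a trace comes from a path with a frustrated edge. Drop the traces that meet $Z'$ and call the remaining family $\mathcal C$. We obtain a contradiction by bounding $|\mathcal C|$ by a polynomial in $k$ that does not depend on $m$.

A *region* is a component of $\Sigma$ minus the vortex discs and the drawn portions of the cycles in $\mathcal C$. An *odd face* is a face, other than a vortex face, whose boundary contains an odd cycle. Choose one odd face in each region that contains one. A node lies on at most three chosen faces, so their intersection graph embeds in $\Sigma$ and is $O(a)$-colorable. By (i) there are $O(am_0)$ chosen faces.

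Mark their regions, and also the regions whose closure contains a node of $Z'$. Puncture each marked region once, and add one more puncture in any region. The resulting surface $\Sigma^\circ$ has $b=\operatorname{poly}(k)$ punctures.

An unmarked region contains an even number of sides of odd edges of $H_0$. Indeed, vortex faces contribute none, and each other face in it has a balanced boundary. An edge outside the cycles of $\mathcal C$ contributes both sides or neither. So the region also contains an even number of sides of odd edges of these cycles.

Draw a short arc across each odd edge of the cycles. Join the ends of the arcs in pairs within their regions, and lead any unpaired end to the puncture of its region. Counting crossings with these curves modulo two defines a homomorphism
$$\chi:\pi_1(\Sigma^\circ)\to\mathbb Z_2 .$$
Map each vortex continuously into its disc, keeping its ports fixed. The vortex edges on our cycles are even, so $\chi(C)=1$ for every $C\in\mathcal C$.

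**Step 4: few cycles meet a vortex.** Let $\gamma$ be a power of two. The group $\pi_1(\Sigma^\circ)$ is free, so $\chi$ lifts to a homomorphism to $\mathbb Z_\gamma$. Take the associated $\gamma$-fold cover and fill its punctures. This surface has Euler genus $O(\gamma(a+b))$, and each vortex has $\gamma$ copies in it.

Each $C\in\mathcal C$ maps to an odd residue, which generates $\mathbb Z_\gamma$. Its preimage is therefore a single cycle. If $C$ meets a vortex, the preimage meets every copy of that vortex in a copy of a node of $N_0$.

Suppose $\gamma$ cycles meet the same vortex. Pass to the torso on the copies of $N_0$, and add to each copy of that vortex one node adjacent to all its nodes. The sets $X_i$ now have size at most $2a+2$. The new nodes and the lifted cycles form a $K_{\gamma,\gamma}$ minor, and hence a $K_\gamma$ minor. By (R4),
$$\gamma=O\big(a\sqrt{\gamma(a+b)}\big).$$
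This is false for a suitable $\gamma=\operatorname{poly}(k)$. So at most $a\gamma$ cycles meet vortices.

**Step 5: few cycles avoid the vortices.** The other cycles are disjoint simple closed curves, and none is contractible in $\Sigma^\circ$. Remove the vortex discs and cut along these curves. No piece is a disc. By additivity of the Euler characteristic, all but $O(a+b)$ sides of the curves border an annulus between two of the curves that contains no puncture and no vortex disc. Thus the curves fall into $O(a+b)$ sequences of parallel curves.

If their number exceeds a polynomial in $k$, we find $m_0+1$ disjoint closed annuli without punctures and vortex discs. Each is bounded by two of the cycles and has $8p+3$ further parallel ones inside.

Call an inner cycle *thin* if some $p$ or fewer nodes meet all paths from it to the boundary of its annulus. Take $h>p$. If a thin cycle blocks a set of paths, one of the paths lies entirely inside the annulus. So thin cycles from distinct annuli form a sparse family, and some annulus $\Delta$ contains no thin cycle.

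Let $P_0$ be a minimal subpath of the middle cycle of $\Delta$ that is joined to the boundary of $\Delta$ by $p$ disjoint paths $P_1,\dots,P_p$, each meeting $P_0$ only in its first node. By minimality and Menger's theorem, a set $A_0$ of at most $p$ nodes meets all paths from $P_0$ to the boundary. Let $A$ consist of $A_0$ and the second nodes of $P_1,\dots,P_p$.

There are $4p+1$ inner cycles on each side of the middle one. So (∗) gives inner cycles $C$ and $C'$, one on each side, and a kernel vector $x$ that vanishes on $A$, has no zero on $C\cup C'$, and frustrates at most $2L$ of their edges. Using Observation 3(a), keep only the components of its support that meet $C\cup C'$. Both cycles avoid $A_0$ and are not thin, so they are joined to the boundary in $H-A_0$. Hence $x$ now vanishes on $P_0$.

Each $P_i$ with $i\ge1$ meets $C\cup C'$. Let $P_i'$ be its maximal subpath that starts at the second node and on which $x$ vanishes. Together with $P_0$ these subpaths form a tree strictly between $C$ and $C'$.

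The annulus between $C$ and $C'$ has no odd face, so a cycle in it is odd exactly when it is noncontractible. Its connected double cover is again an annulus. The planar graph drawn in this cover thus has nodes $(i,\epsilon)$ with $\epsilon=\pm1$, and edges from $(i,\epsilon)$ to $(j,\sigma_e\epsilon)$ for $e=ij$. Give $(i,\epsilon)$ the value $\epsilon x_i$.

The positive nodes on the preimages of $C$ and $C'$ form at most $2L$ arcs. By Observation 3(a), every positive node is joined to one of these arcs through positive nodes. So the positive nodes form at most $2L$ components, and so do the negative nodes.

Lift the tree to the cover. The last node of each $P_i'$ has value zero and a neighbor of nonzero value. By the kernel equation at that node, it has both a positive and a negative neighbor. Since $p>2(2L)^2$, three of the lifted paths $P_i'$ are adjacent to the same positive component and the same negative component. With the lift of $P_0$ they form a $K_{3,3}$ minor in a planar graph. This contradiction bounds $|\mathcal C|$ and proves the lemma. ■

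### 5.4 The tree-decomposition

**Proof of Theorem 6.** Put $k:=\operatorname{tg}(G)+1$, take $\theta,z,r$ from Lemma 13, and let $R:=4\theta+r$. Induced subgraphs of $G$ also exclude $\Gamma_k$. By Observation 2 it suffices to find, for a stress matrix $M$ of $G$, a tree-decomposition with parts of rank at most $R$.

Following the usual scheme [22], we prove by induction on $|W|$ that for $B\subseteq W\subseteq N$ with $|B|\le3\theta$, the graph $G[W]$ has such a decomposition with $B$ inside one part. Ranks always refer to $M$. We may assume $|W|>3\theta$ and $|B|=3\theta$.

Suppose $G$ has a separation $(A_1,A_2)$ of order less than $\theta$ with $|A_i\cap B|\ge\theta$ for both $i$. Each $W\cap A_i$ is a proper subset of $W$. The set $W\cap((B\cap A_i)\cup(A_1\cap A_2))$ has fewer than $3\theta$ nodes, so induction applies with it in place of $B$. Join the two decompositions through the part $W\cap(B\cup(A_1\cap A_2))$.

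Otherwise the separations $(A_1,A_2)$ of order less than $\theta$ with $|A_1\cap B|<\theta$ form a tangle. Take $Z$ and $U$ from Lemma 13. Delete the rows and columns of $Z$ from $M$, and form the generalized Schur complement onto $U$. Each component of $G-Z-U$ has at most one neighbor in $U$, so only diagonal entries change. We obtain a stress matrix of $U$ whose kernel contains the restrictions of all vectors in $\ker M$ that vanish on $Z$.

Let $F$ be the set that Lemma 13 provides for this matrix. By Observation 3(b), every component $K$ of $U-F$ satisfies
$$\rho(B\cup Z\cup F\cup K)\le3\theta+z+r\le R .$$
Arrange these sets as a star with center $B\cup Z\cup F$, and intersect them with $W$.

For a component $D$ of $G-Z-U$, let $D'$ be its set of neighbors. The set $D\cup D'$ is small, so it contains fewer than $\theta$ nodes of $B$. Induction therefore applies to $W\cap(D\cup D')$, with $W\cap((B\cap D)\cup D')$ in place of $B$. Attach the resulting decomposition to a part of the star that contains $W\cap D'$.

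Finally, $R=\operatorname{poly}(k)$ and $k\ge2$, so $R\le k^C$ for an absolute constant $C$. ■

## 6 Proof of Theorem 7

A matrix $M$ has the *Strong Arnold Property* if $Y=0$ is the only symmetric matrix with $MY=0$ that vanishes on the diagonal and on the edges. For a signed graph, consider the positive semidefinite matrices whose off-diagonal entry is negative if the two nodes are joined only by even edges, positive if they are joined only by odd edges, arbitrary if they are joined by both kinds, and zero otherwise. Let $\nu$ be the largest nullity of such a matrix with the Strong Arnold Property. This parameter is monotone under signed minors [2, Corollary 19].

**Proof of Theorem 7.** We first show $d(G)\ge\nu(G)$. Let $M$ attain $\nu(G)$, which we may assume is at least two. Put $w_{ij}:=M_{ij}$ for $ij\in E$. Then $S:=M+L_w$ is diagonal. It is positive definite, because an isolated node with $M_{ii}=0$ would violate the Strong Arnold Property.

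Let $X_0$ be the orthogonal projector onto $\ker M$, and put $l_{ij}^2:=\langle E_{ij},X_0\rangle\ge0$. The identity
$$\langle S,X\rangle=\langle M,X\rangle+\sum w_{ij}\langle E_{ij},X\rangle$$
shows that $X_0$ is optimal. It also shows that, for any optimal $X$, the difference $Y=X-X_0$ satisfies $MY=0$ and $2Y_{ij}=Y_{ii}+Y_{jj}$ on edges. The diagonal of $MY=0$ then reads $(S+M)\operatorname{diag}(Y)=0$. So $Y$ vanishes on the diagonal and on the edges, and $Y=0$.

Now increase every $l_{ij}^2$ by $\varepsilon>0$ to obtain positive lengths. Since $X_0+\frac\varepsilon2\mathrm{Id}$ is feasible, the optimal solutions converge to $X_0$ as $\varepsilon\to0$. For small $\varepsilon$ they all have rank at least $\nu(G)$.

It remains to show $\nu(\Gamma_k)\ge r$ for $k=4r^2$. Make the grid even and divide its top row into $r$ segments of $4r$ nodes. Switch and contract each segment along its odd two-edge paths to a node $z_j$. The vertical edges at $z_j$ then alternate in sign. In the other rows contract the columns in consecutive pairs. After deleting surplus edges and nodes, we have an even grid whose top row is divided into sets $I_1,\dots,I_r$ of $2r$ nodes. Each $z_j$ is joined to every node of $I_j$ by both an even and an odd edge.

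Let $A$ be a generic symmetric, diagonally dominant matrix on the grid, with positive diagonal, negative entries on the edges and zeros elsewhere. For $i\ne j$ the block of $A^{-1}$ with rows $I_i$ and columns $I_j$ is invertible. To see this, note that its determinant is a rational function of $A$. It is nonzero when the off-diagonal support of $A$ consists of $2r$ disjoint paths from $I_i$ to $I_j$.

Choose vectors $b_1,\dots,b_r$ in turn, with $b_j$ supported on $I_j$, such that

* $b_i^\top A^{-1}b_j=0$ for all $i<j$, and
* for each $j'>j$, the restrictions of $A^{-1}b_1,\dots,A^{-1}b_j$ to $I_{j'}$ are linearly independent.

This is possible because the first condition leaves a space of dimension greater than $r$, while the second excludes finitely many subspaces of dimension $j-1$.

With $B:=[b_1,\dots,b_r]$, the matrix $B^\top A^{-1}B$ is diagonal. Hence
$$M:=\begin{bmatrix}A&B\\B^\top&B^\top A^{-1}B\end{bmatrix}\succeq0$$
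has the required pattern and nullity $r$. A symmetric $Y$ with $MY=0$ has the form $KRK^\top$, where $K=\begin{bmatrix}-A^{-1}B\\ \mathrm{Id}\end{bmatrix}$ and $R$ is symmetric.

Suppose $Y$ vanishes on the diagonal and on the edges. Then $R_{jj}=0$, and $\sum_iR_{ij}A^{-1}b_i$ vanishes on $I_j$. If the columns of $R$ with index greater than $j$ are zero, this sum involves only $i<j$, so column $j$ is zero by independence. Downward induction gives $R=0$. Thus $M$ has the Strong Arnold Property, and $\nu(\Gamma_k)\ge r$. ■

## 7 The dimension as a graph parameter

It was observed in [12, Section 7] that $d$ is not minor monotone. Theorems 6 and 7 show that it is nevertheless polynomially equivalent to a parameter that is monotone under odd minors:
$$\Big\lfloor\tfrac12\sqrt{\operatorname{tg}(G)}\Big\rfloor\le\nu(G)\le d(G)\le(\operatorname{tg}(G)+1)^C .$$
We have not tried to optimize $C$, which inherits the large exponents of [13]. Complete graphs show that the optimal exponent is at least two, since $d(K_n)\ge n-1$ by [12] and $\operatorname{tg}(K_n)\le\sqrt n$. We leave its value open.
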